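\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lemma}[thrm]{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\B{\mathbb{B}}
\def\F{\mathbb{F}}
\def\X{\mathbf{X}}
\def\W{\mathbf{W}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\MSEP}{\mathrm{MSEP}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\crit}{\mathrm{Crit}}

\title{The price of selecting among data-driven estimators\\ is not logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ estimation procedures are run on the same $n$-sample of a $p$-dimensional Gaussian graphical model. One would like an estimator whose risk is at most a moderate multiple of the best of their risks, plus a logarithmic remainder. We prove that this is impossible, even for graphs of degree one and even for the estimation of a Gaussian mean. With a leading constant as large as $M^\gamma$, $\gamma<1$, the remainder must be at least $\exp(c\sqrt{\log(1/\gamma)\log p})/n$. In particular, no oracle inequality with a polylogarithmic factor and a polylogarithmic remainder holds for arbitrary procedures. The procedures that we use are built from a recursively defined linear code. In the other direction, we give an explicit selection rule whose leading constant is close to one and whose remainder, for bounded degree, is of order $\sqrt p\log p\log M/n$.
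\end{abstract}

\section{Introduction}

Gene regulation networks are commonly inferred from expression data by fitting a Gaussian graphical model, with far fewer observations than genes. Many algorithms are available, each has tuning parameters, and on the same data they return different networks. The statistician has to choose among them, and there is no second data set to guide the choice. This paper is about what the choice costs.

The setting is the following. We observe $n$ independent copies of $X\sim\mathcal N_p(0,\Sigma)$, with $\Sigma$ non-singular. Let $\theta$ be the $p\times p$ matrix with zero diagonal whose column $\theta_a$ contains the coefficients of the regression of $X_a$ on the other variables. Its non-zero entries are the edges of the graph $G_\Sigma$ of the model. The loss and the risk of an estimator are
\[
\ell(\widehat\theta)=\|\Sigma^{1/2}(\widehat\theta-\theta)\|^2,\qquad \MSEP(\widehat\theta)=\E\,\ell(\widehat\theta).
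\]
Given procedures $\widehat\theta^{(1)},\dots,\widehat\theta^{(M)}$, we look for an estimator $\widetilde\theta$ such that, whatever $\Sigma$,
\begin{equation}\label{oracle}
\MSEP(\widetilde\theta)\le C\min_{j}\MSEP(\widehat\theta^{(j)})+\frac{\psi}{n}.
\end{equation}
For deterministic candidates in Gaussian regression, the optimal values are $C=1$ and $\psi$ of order $\log M$ \cite{Tsybakov}.

Earlier work on candidates that depend on the data falls into three groups. The first restores independence, by holding out observations or by splitting the data with added noise \cite{Nemirovski,Leiner}. The selected estimator is then compared with the procedures run on \emph{less informative} data, so this does not give \eqref{oracle}. The second keeps all the data and restricts the procedures. For a Gaussian mean, the price is still of order $\log M$ for projections \cite{LB} and for affine estimators of bounded norm \cite{DS,Bellec}. See \cite{Peng} for other forms of aggregation of affine estimators and \cite{BZ} for Lipschitz ones. Bellec \cite{Bellec} asks whether dependence on the data increases the price, and shows that in the affine case it does not. The third group allows any dependence, and pays for the complexity of the models in which the candidates lie. It includes the rule of Baraud, Giraud and Huet \cite{BGH} and the procedure GGMselect of Giraud, Huet and Verzelen \cite{GHV}, which selects a graph in an arbitrary data-driven family. The risk bound of GGMselect has a factor $\log p$ and a remainder of order $p\log p/n$. This remainder is as large as the minimax risk over graphs of bounded degree, even if the family has two members.

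The lower bounds in these works come from deterministic candidates or from minimax risks. They leave room for the result that one would really like to have: that any small family of procedures can be imitated on the full sample, with $C$ and $\psi$ at worst logarithmic. We show that this is false.
\begin{itemize}
\item[(i)] Our main result, Theorem~\ref{main}, gives $M$ procedures for which \eqref{oracle} with $C=M^\gamma$, $\gamma<1$, forces $\psi\ge\exp(c\sqrt{\log(1/\gamma)\log p})$. This exceeds every power of $\log p$. The bound holds for all estimators $\widetilde\theta$, and not only for selection rules. It also holds in the Gaussian mean model.
\item[(ii)] As a complement, Theorem~\ref{upper} shows that the price is much lower than the bound of \cite{GHV} suggests. For bounded degree, an explicit rule achieves $C$ close to $1$ and $\psi$ of order $\sqrt p\log p\log M$, with no assumption on the eigenvalues of $\Sigma$.
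\end{itemize}
We do not determine the exact order of $\psi$ between these two bounds.

Section~\ref{sec:setup} describes the candidates used in (i) and the rule used in (ii). The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. The construction of the codes, which is the core of the paper, is given in Section~\ref{sec:codes}.

\medskip\noindent\textit{Notations.}
The sample is an $n\times p$ matrix $\X$ with columns $\X_a$. We set $\Omega=\Sigma^{-1}$, $\sigma_a^2=1/\Omega_{aa}$ and $\sigma_{\max}=\max_a\sigma_a$. The symbol $\|\cdot\|$ denotes the Euclidean or the Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm. The set $\Theta_D$ consists of the matrices with zero diagonal and at most $D$ non-zero entries per column. The set $\mathcal S$ consists of the covariance matrices with eigenvalues in $[1/2,2]$ whose graph has degree at most one. In the \emph{Gaussian mean model} one observes $Y\sim\mathcal N_p(f,I/n)$, and the risk of $\widehat f$ is $\E\|\widehat f-f\|^2$.

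\section{Candidates and selection procedure}\label{sec:setup}

\subsection{A family of candidates that is hard to imitate}\label{sec:family}

Let $N\le p/2$ and $0<\beta\le1/2$. To a word $x\in\{0,1\}^N$ we associate the law defined by
\begin{equation}\label{pairs}
X_{2i}=\beta x_iX_{2i-1}+\xi_{2i}\quad(i\le N),\qquad X_a=\xi_a\quad\text{for the other nodes},
\end{equation}
where the $\xi_a$ are independent standard Gaussian variables. Its covariance belongs to $\mathcal S$, and its graph has the edge $\{2i-1,2i\}$ exactly when $x_i=1$. The matrix $\theta=\theta(x)$ is linear in $x$. Its only non-zero entries are
\[
\theta_{2i-1,2i}=\beta x_i,\qquad \theta_{2i,2i-1}=\beta x_i/(1+\beta^2).
\]

We shall draw $x$ uniformly from an affine subspace of $\F_2^N$, which $k$ parity checks cut into at most $M=2^k$ parts. The $j$th candidate is the Bayes estimator for the $j$th part. The whole difficulty is to find a subspace on which many edges are uncertain, and on which $k$ more bits remove most of this uncertainty.

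\subsection{Selection procedure}\label{sec:rule}

The rule depends on a degree $D\ge1$ and on $\eps>0$. Let $m=\lfloor n/2\rfloor$. Write $\X^1$ for the first $n-m$ rows of $\X$ and $\X^2$ for the last $m$ rows. Set $h=c_1\eps/(D\sqrt p\log p)$, where $c_1$ is a small universal constant.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Selection algorithm}
\begin{enumerate}
\item Let $\bar\theta$ minimize $\|\X^1-\X^1\theta'\|^2$ over $\theta'\in\Theta_D$, and set $\bar\sigma_a^2=\|\X^1_a-\X^1\bar\theta_a\|^2/(n-m)$.
\item Draw an $m\times p$ matrix $\W$ of independent standard Gaussian variables, and set
\[
\X'_a=\X^2_a-h(\X^2_a-\X^2\bar\theta_a)+\sqrt{2h}\,\bar\sigma_a\W_a .
\]
\item Run the $M$ procedures on the $n\times p$ matrix $\X^*$ obtained by stacking $\X^1$ and $\X'$.
\item Return the output $\widetilde\theta$ that minimizes the criterion \eqref{crit}.
\end{enumerate}
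\end{minipage}}\end{center}

For $\theta'\in\Theta_D$, let $r_a=\X'_a-\X'\theta'_a$, $u_a=r_a/\|r_a\|$ and $v_a=\|r_a\|^2/(m\bar\sigma_a^2)$. The criterion is
\begin{equation}\label{crit}
\crit(\theta')=\sum_{a=1}^p\bar\sigma_a^2\Big[\pen(v_a)-\sqrt{\tfrac{2}{hm}}\,\langle\W_a,u_a\rangle\Big],
\end{equation}
where $\pen(v)=\phi(v)\1_{v>1+\eps}$ and $\phi(v)=v-3+2v^{-1/2}$.

Validation by added noise goes back to Nemirovski \cite{Nemirovski}, and \eqref{crit} is a variant of denoising score matching \cite{Vincent}. The drift in Step 2 compensates for the noise, so that $\X^*$ has almost the law of $\X$. The idea of using a rough estimator to forge such data comes from sample amplification \cite{Axelrod}.

\section{Theoretical results}\label{sec:results}

\subsection{A lower bound on the price of selection}

\begin{thrm}\label{main}
There are a universal constant $c>0$ and, for each $\eps\in(0,1)$, constants $a_\eps>0$ and $p_\eps$ with the following property. Let $p\ge p_\eps$ and $n\ge20\log p$. Let $M\ge2$ be a power of two, and let $\gamma\in[p^{-a_\eps},1-\eps]$ satisfy $M^\gamma\le p$. Then there are procedures $\widehat\theta^{(1)},\dots,\widehat\theta^{(M)}$ with values in $\Theta_1$ such that every estimator $\widetilde\theta$ satisfies, for some $\Sigma\in\mathcal S$,
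\begin{equation}\label{lower}
\MSEP(\widetilde\theta)\ \ge\ M^\gamma\min_j\MSEP(\widehat\theta^{(j)})+\frac1n\exp\Big(c\sqrt{\log(1/\gamma)\log p}\Big).
\end{equation}
The same statement holds in the Gaussian mean model, for every $n\ge1$.
\end{thrm}

The estimator $\widetilde\theta$ may be randomized, may know the procedures completely, and need not be one of their outputs. The theorem also applies to the stronger benchmark $\E\min_j\ell(\widehat\theta^{(j)})$, which is at most $\min_j\MSEP(\widehat\theta^{(j)})$.

For $M=2$, the theorem says that two procedures cannot be combined with a constant $C<2$ and a polylogarithmic remainder. For general $M$, such a remainder requires a leading constant that is essentially linear in $M$. Taking $\gamma=1/2$, and for $M$ the largest power of two below $\exp(\sqrt{\log p})$, we obtain a purely multiplicative form.

\begin{cor}
There is a universal $c>0$ such that, for $p$ large and $n\ge20\log p$, some family of at most $\exp(\sqrt{\log p})$ procedures satisfies
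\[
\inf_{\widetilde\theta}\ \sup_{\Sigma\in\mathcal S}\ \frac{\MSEP(\widetilde\theta)}{\min_j\MSEP(\widehat\theta^{(j)})+1/n}\ \ge\ \exp\big(c\sqrt{\log p}\big).
\]
\end{cor}

Thus a logarithmic factor like that of \cite{GHV} cannot, on its own, pay for an arbitrary dependence on the data. There is no contradiction with \cite{GHV}, whose remainder is far larger than $1/n$. The dependence on $M$ is not polylogarithmic either. If $\log M$ is of order $p^a$ for a small $a>0$, the choice $\gamma=\log p/\log M$ gives $C=p$ and $\psi\ge(\log M)^{c'/\sqrt a}$.

Theorem~\ref{main} says nothing about leading constants $C\ge M$. The next elementary result shows that no constant makes the remainder free of the dimension.

\begin{prte}\label{parity}
In the Gaussian mean model, for every $C\ge1$, there are two estimators $\widehat f^{(0)},\widehat f^{(1)}$ such that every $\widetilde f$ satisfies, for some $f\in\R^p$,
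\[
\E\|\widetilde f-f\|^2\ge C\min_j\E\|\widehat f^{(j)}-f\|^2+\frac{\sqrt{\log p}}{110\,Cn}.
\]
\end{prte}

These are worst-case statements, and the constant $c$ that we obtain is very small. They do not say that the usual algorithms are hard to tune. They say that any logarithmic guarantee has to use some property of the algorithms.

\subsection{An oracle inequality without logarithmic factor}

\begin{thrm}\label{upper}
There are universal constants $c_1,L>0$ with the following property. Assume that $0<\eps\le c_1$, $p\ge3$ and $L\eps^{-2}D\log p\le n\le p$, and that $G_\Sigma$ has degree at most $D$. Consider any $M\ge2$ procedures with values in $\Theta_D$. Then there is an event $\B$ of probability at least $1-7p^{-2}$ such that the estimator of Section~\ref{sec:rule} satisfies
\[
\E\big[\ell(\widetilde\theta)\1_{\B}\big]\le(1+L\eps)\,\E\Big[\min_j\ell\big(\widehat\theta^{(j)}(\X)\big)\Big]+L\sigma_{\max}^2\,\frac{D\sqrt p\,\log p\,\log M}{\eps^2\,n}.
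\]
\end{thrm}

The benchmark is the loss of the best procedure on the original sample, with all $n$ observations. It differs from the benchmark of \cite{GHV}, which evaluates each data-driven graph as if it had been fixed in advance.

The event $\B$ does not affect the comparison with Theorem~\ref{main}. For the laws \eqref{pairs}, setting to zero the entries outside the pairs and clipping the others to $[0,\beta]$ can only decrease the loss, and makes it $O(p\beta^2)$. In our construction $\beta^2=O(1/n)$, so an event of probability $7p^{-2}$ is negligible. For two procedures and $C=3/2$, the best $\psi$ on $\mathcal S$ therefore lies between $\exp(c\sqrt{\log p})$ and $L\sqrt p\log p$. We do not know whether it is a power of $p$.

\section{Proofs}\label{sec:proofs}

Throughout, $L$ is a positive universal constant whose value can change between occurrences, and $L(\eps)$ depends only on $\eps$.

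\subsection{Proof of Theorem \ref{main}}

\subsubsection{A decoding problem}\label{sec:decoding}

A \emph{code} of length $N$ is a random linear subspace $V$ of $\F_2^N$. Given $V$, draw $x$ uniformly from $V$ and view it as a vector of $\{0,1\}^N$. At signal level $s>0$ one observes $V$, the gains $g_1,\dots,g_N$ and
\begin{equation}\label{channel}
Y_i=\sqrt s\,g_ix_i+Z_i,\qquad i\le N.
\end{equation}
Here the $g_i$ are i.i.d.\ with a given law on $[1/2,2]$, the $Z_i$ are i.i.d.\ standard Gaussian, and $g$, $Z$ and $(V,x)$ are independent. A \emph{random check} is a uniformly distributed linear form on $\F_2^N$. Let $R_j(s)$ be the smallest mean squared error for estimating $x$ when one also observes $j$ independent random checks and their values at $x$.

\begin{prte}\label{key}
Let $t\ge2$ be an integer, $t^{-2}\le\eta\le1/2$ and $0<\rho\le(1-\eta)^t$. For any law of the gains, there are a code of length $N\le e^{Lt/\eta}$ and a level $s\in[1,65]$ such that
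\[
R_0(s)\ge\frac{2^t}{Lt^9}\qquad\text{and}\qquad R_j(s)\le\frac{Lt^9}{\rho}\,2^{-j\rho}R_0(s)\quad\text{for all }j\ge0.
\]
\end{prte}

The proof is in Section~\ref{sec:codes}. We apply the proposition with
\[
t=\Big\lfloor c_0\sqrt{\log(1/\gamma)\log p}\Big\rfloor,\qquad \eta=\frac{\log(1/\gamma)}{4t},\qquad\rho=\sqrt\gamma .
\]
The universal constant $c_0\le1$ is chosen so that $N\le\exp(4Lc_0^2\log p)\le\sqrt p$. We have $\eps\le\log(1/\gamma)\le a_\eps\log p$. So $t$ is as large as we wish if $p_\eps$ is large, and $\log(1/\gamma)/t$ is as small as we wish if $a_\eps$ is small. In particular $t^{-2}\le\eta\le1/2$, and $(1-\eta)^t\ge e^{-2\eta t}=\rho$.

\subsubsection{Bounds on the Bayes risks}

Draw $x$ from the code, and then draw $\X$ from the law \eqref{pairs} with $\beta=\sqrt{s/n}$. For $p$ large, $\beta\le1/2$. Let $B_j$ be the Bayes risk for the loss $\ell$ when one observes $\X$, $V$, and $j$ random checks with their values at $x$. The statistics
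\[
g_i=\|\X_{2i-1}\|/\sqrt n,\qquad Y_i=\langle\X_{2i-1},\X_{2i}\rangle/\|\X_{2i-1}\|
\]
are sufficient for $x$ and satisfy \eqref{channel}. By Chernoff's bound, the event $\mathcal E$ that all $g_i$ lie in $[1/2,2]$ has probability at least $1-2Ne^{-n/4}\ge1-p^{-4}$. Conditionally on $\mathcal E$ the gains are i.i.d., and theirs is the law for which we apply Proposition~\ref{key}.

Since the eigenvalues of $\Sigma$ lie in $[1/2,2]$,
\[
\ell(\theta')\ge\tfrac12\sum_{i\le N}(\theta'_{2i-1,2i}-\beta x_i)^2,\qquad \ell(\theta(\widehat x))\le4\beta^2\|\widehat x-x\|^2\quad(\widehat x\in[0,1]^N).
\]
Hence $B_0\ge\beta^2R_0(s)/4$ and $B_j\le4\beta^2(R_j(s)+p^{-3})$. As $R_0(s)\ge1$ for $t$ large, we obtain
\begin{equation}\label{bayes}
B_0\ge\frac{2^t}{Lt^9n},\qquad B_j\le\big(A\,2^{-j\sqrt\gamma}+16p^{-3}\big)B_0,\qquad A=Lt^9/\gamma .
\end{equation}
In the Gaussian mean model take $f=\beta x$ and $g_i=1$. Then $B_j=\beta^2R_j(s)$, and \eqref{bayes} holds for every $n$.

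\subsubsection{Conclusion}

Write $M=2^k$ and $C=M^\gamma$. Set $j_0=2\log_2(4A)/(\eps\gamma)$ and $l=\lceil j_0/k\rceil$. Since $(l-1)k<j_0$,
\[
lC^{l-1}\le(j_0+1)(4A)^{2/\eps}\le(t/\gamma)^{L(\eps)}\le2^{t/4},
\]
provided that $a_\eps$ is small and $p_\eps$ is large. In particular $C^l\le p^2$. Moreover $\sqrt\gamma-\gamma\ge\eps\gamma/2$, so \eqref{bayes} gives
\[
C^lB_{lk}\le\big(A\,2^{-j_0\eps\gamma/2}+16/p\big)B_0\le B_0/2 .
\]
Therefore
\[
\sum_{i=0}^{l-1}C^i\big(B_{ik}-CB_{(i+1)k}\big)=B_0-C^lB_{lk}\ge B_0/2,
\]
and for some $j=ik$ we have
\begin{equation}\label{gap}
B_j-CB_{j+k}\ge2^{-t/4}B_0/2\ge2^{t/2}/n .
\end{equation}

The last $k$ checks are independent of $x$, so revealing them without their values does not change $B_j$. Condition on $V$, on the $j+k$ checks, and on the values of the first $j$. For at least one realization, the two conditional Bayes risks satisfy \eqref{gap}. Fix such a realization. Then $x$ is uniform on an affine subspace, which the last $k$ checks cut into at most $M$ parts. Take as candidates the Bayes estimators of these parts, with repetitions if needed. They have values in $\Theta_1$, because the covariances are block diagonal along the pairs.

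For any $\widetilde\theta$, the average of $\MSEP(\widetilde\theta)$ over $x$ is at least the first conditional Bayes risk. The average of the smallest risk of a candidate is at most the second one. So \eqref{lower} holds on average over $x$, and hence for some $x$.\qed

\subsection{Proof of Proposition \ref{parity}}

By scaling, assume that $n=1$. Set $\mu=1/(24C)$ and $s=8\log(p/\mu)$, and let $f=\sqrt s\,x$ with $x\in\{0,1\}^p$. Let $\widehat f^{(j)}$ be the point closest to $Y$ among those with $\sum_ix_i\equiv j \pmod 2$. Write $\bar\Phi$ for the Gaussian tail function. If $x$ has parity $j$, a union bound shows that the risk of $\widehat f^{(j)}$ is at most
\[
\sum_{d\ge2}sd\binom pd\bar\Phi\big(\sqrt{ds}/2\big)\le\sqrt s\sum_{d\ge2}\frac{\sqrt d\,\mu^d}{d!}\le2\sqrt s\,\mu^2 .
\]
Under the uniform prior, the posterior variance of $x_i$ is at least half of its smaller posterior probability. So the Bayes risk is at least $ps\,\bar\Phi(\sqrt s/2)/2\ge\sqrt s\,\mu/6$. Finally, $\sqrt s\,(\mu/6-2C\mu^2)=\sqrt s/(288C)\ge\sqrt{\log p}/(110C)$.\qed

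\subsection{Proof of Theorem \ref{upper}}

Write $d_a(\theta')=\|\Sigma^{1/2}(\theta'_a-\theta_a)\|^2/\sigma_a^2$, so that $\ell(\theta')=\sum_a\sigma_a^2d_a(\theta')$. Let $e_a$ be the $a$th basis vector. For the inner product defined by $\Sigma$, the vector $e_a-\theta_a$ has squared norm $\sigma_a^2$ and is orthogonal to $\theta_a-\theta'_a$.

Set $\zeta=30\sqrt{D\log p/n}$. By the assumption on $n$, we may suppose that $\zeta\le\eps/10$. Call a $q\times p$ matrix $\mathbf A$ \emph{regular} if
\[
\big|\,\|\mathbf Av\|^2/q-v^T\Sigma v\,\big|\le\zeta\,v^T\Sigma v\qquad\text{for all $v$ with at most $2D+1$ non-zero entries.}
\]
The singular values of a standard Gaussian $q\times d$ matrix lie within $\sqrt d+\sqrt{2y}$ of $\sqrt q$ with probability at least $1-2e^{-y}$ \cite[Theorem II.13]{DSz}. Take $d=2D+1$, $y=(2D+3)\log p$ and a union bound over supports. It follows that a sample of size $q\ge n/3$ from $\mathcal N_p(0,\Sigma)$ is regular with probability at least $1-2p^{-2}$.

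Suppose that $\X^1$ is regular. Comparing $\bar\theta_a$ with $\theta_a$ in the least-squares criterion and polarizing gives $(1-\zeta)d_a(\bar\theta)\le2\zeta\sqrt{d_a(\bar\theta)}$. Together with regularity, this comparison yields
\begin{equation}\label{pilot}
d_a(\bar\theta)\le9\zeta^2,\qquad|\bar\sigma_a^2/\sigma_a^2-1|\le\zeta\qquad\text{for all }a.
\end{equation}

\subsubsection{Bound on the likelihood ratio}

Condition on a regular $\X^1$. Let $S=\mathrm{diag}(\bar\sigma_a^2)$ and $\Xi=\X^2(I-h(I-\bar\theta))$, so that $\X'=\Xi+\sqrt{2h}\,\W S^{1/2}$. Let $\Q$ be the law under which the rows of $\Xi$ are instead i.i.d.\ $\mathcal N_p(0,\Sigma-2hS)$, still independent of $\W$. Under $\Q$, the matrix $\X'$ is exactly a sample from $\mathcal N_p(0,\Sigma)$. We claim that $\Q$ is well defined and that
\begin{equation}\label{lr}
\P\big(d\P/d\Q>1+\eps\,\big|\,\X^1\big)\le p^{-2}.
\end{equation}

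The claim is invariant under rescaling of the variables, so we prove it with all $\sigma_a=1$. Then $\Omega=I-\theta$ has unit diagonal, so $\|\Omega\|_{\rm op}\le2D$ and $\|\Omega\|^2\le2Dp$. Set
\[
F=\Omega^{1/2}(\theta-\bar\theta)^T\Sigma^{1/2},\qquad F'=\Omega^{1/2}(S-I)\Omega^{1/2}.
\]
By \eqref{pilot}, $\|F\|^2+\|F'\|^2\le20Dp\zeta^2$. The covariances of a row of $\Xi\,\Omega^{1/2}$ under $\P$ and under $\Q$ are respectively
\[
C_1=(I-h\Omega-hF)(I-h\Omega-hF)^T,\qquad C_0=I-2h\Omega-2hF'.
\]
Put $\kappa=c_1\eps/\sqrt{n\log p}$. We have $h\|F\|+h\|F'\|\le L\kappa$ and $h\|\Omega\|_{\rm op}\le2c_1$. Since $n\le p$, we also have $h^2\|\Omega^2\|\le h^2(2D)^{3/2}\sqrt p\le L\kappa$. For $c_1$ small, it follows that $C_0\succeq I/2$ and $\|C_1-C_0\|\le L\kappa$. So the eigenvalues $\mu_a$ of $C_0^{-1/2}(C_1-C_0)C_0^{-1/2}$ satisfy $\|\mu\|\le L\kappa$.

Under $\P$, the log-likelihood ratio has the law of
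\[
\frac12\sum_{i\le m}\sum_{a\le p}\big[\mu_a(Z_{ia}^2-1)+\mu_a-\log(1+\mu_a)\big],
\]
with independent standard Gaussian $Z_{ia}$. A weighted sum $\sum b_i(Z_i^2-1)$ exceeds $2\|b\|\sqrt y+2\max_i|b_i|\,y$ with probability at most $e^{-y}$ \cite[Example 2.12]{BLM}. Take $y=2\log p$ and use $n\ge\log p$. Outside an event of probability $p^{-2}$, the log-likelihood ratio is then at most $Lc_1\eps$. This proves \eqref{lr} for $c_1$ small.

\subsubsection{Decomposition of the criterion}

Let $\mathbf e_a=\X'_a-\X'\theta_a$ and $u_a^0=\mathbf e_a/\|\mathbf e_a\|$. Under $\Q$, Gaussian conditioning gives
\[
\W_a=\sqrt{2h}\,\bar\sigma_a\mathbf e_a/\sigma_a^2+\mathbf N_a,
\]
where $\mathbf N$ is centered Gaussian, is independent of $\X'$, and has covariance at most the identity. Since $2\langle u_a,u_a^0\rangle=2-\|u_a-u_a^0\|^2$, the criterion equals $U(\theta')-Z(\theta')$ up to a term free of $\theta'$, where
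\begin{align*}
U(\theta')&=\sum_a\bar\sigma_a^2\Big[\frac{\bar\sigma_a\|\mathbf e_a\|}{\sigma_a^2\sqrt m}\,\|u_a-u_a^0\|^2+\pen(v_a)\Big],\\
Z(\theta')&=\sqrt{\frac2{hm}}\sum_a\bar\sigma_a^2\langle\mathbf N_a,u_a-u_a^0\rangle .
\end{align*}

Suppose that $\X'$ is regular too. Fix $\theta'\in\Theta_D$ and write $d=d_a(\theta')$. For the inner product defined by $\Sigma$, the angle between $e_a-\theta_a$ and $e_a-\theta'_a$ has cosine $(1+d)^{-1/2}$. A linear map of a plane distorts angles, and hence chords of the unit circle, by at most its condition number. So, up to a factor at most $(1+\zeta)/(1-\zeta)$,
\[
\|u_a-u_a^0\|^2\quad\text{equals}\quad 2-2(1+d)^{-1/2}=d-\phi(1+d).
\]
Next, $v_a=(1+d)(1+z)$ with $|z|\le\eps/4$. There are two cases.
\begin{itemize}
\item If $v_a\le1+\eps$, then $d\le2\eps$, $\pen(v_a)=0$ and $0\le\phi(1+d)\le d^2\le2\eps d$.
\item If $v_a>1+\eps$, then $d\ge\eps/2$ and $|v_a-1-d|\le\eps(1+d)/4\le d$. Since $0\le\phi'\le\min(1,3d)$ on $[1,1+2d]$, we get $|\pen(v_a)-\phi(1+d)|\le\eps d$.
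\end{itemize}
Therefore, for all $\theta'\in\Theta_D$,
\begin{equation}\label{approx}
|U(\theta')-\ell(\theta')|\le L\eps\,\ell(\theta'),\qquad\mathrm{Var}_{\Q}\big(Z(\theta')\,|\,\X^*\big)\le\nu\,\ell(\theta'),\qquad\nu=\frac{8\sigma_{\max}^2}{hm}.
\end{equation}

\subsubsection{Conclusion}

Let $\ell_j$ and $Z_j$ be the values of $\ell$ and $Z$ at $\widehat\theta^{(j)}(\X^*)$, and let $j^*$ minimize $\ell_j$. If $\X^1$ and $\X'$ are regular, \eqref{approx} gives
\[
(1-L\eps)\,\ell(\widetilde\theta)\le(1+L\eps)\,\ell_{j^*}-Z_{j^*}+\max_j(Z_j-\eps\ell_j).
\]
Under $\Q$ and given $\X^*$, the variable $Z_{j^*}$ is centered, and each $\exp(2\eps(Z_j-\eps\ell_j)/\nu)$ has mean at most one. So the maximum has mean at most $\nu\log M/(2\eps)$.

Let $\B$ be the event that $\X^1$ and $\X'$ are regular and that $d\P/d\Q\le1+\eps$. By \eqref{lr}, $\P(\B^c)\le2p^{-2}+p^{-2}+2(1+\eps)p^{-2}\le7p^{-2}$. On $\B$, replacing $\P$ by $\Q$ costs a factor $1+\eps$. Under $\Q$ and given $\X^1$, the matrix $\X^*$ has the same law as $\X$ under $\P$. The theorem follows.\qed

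\section{Details for the family of codes}\label{sec:codes}

We now prove Proposition~\ref{key}. The aim is a code whose posterior is concentrated on few words, but whose posterior entropy drops over a range of signal levels of length about $2^{-t}$. The derivative of this entropy is a mean squared error, so these few words must be far apart.

We alternate two operations: adding random checks, and taking a product of independent copies. The result is a multilevel concatenated code in the spirit of Forney \cite{Forney}. Roughly, the operations act on the logarithm of the number of plausible words like the recursion $\xi\mapsto(\xi_1+\dots+\xi_b-k)_+$ of Derrida and Retaux \cite{DR}. This analogy guided the construction but is not used in the proof. We track instead Gallager's function \cite{Gallager}, whose link with ranks is due to Ar{\i}kan \cite{Arikan}.

\subsection{Three functionals of a code}

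For a non-negative vector $w$ and $\rho\ge0$, set
\[
|w|_\rho=\Big(\sum_xw_x^{1/(1+\rho)}\Big)^{1+\rho}.
\]
Rank the entries of $w$ in decreasing order. For real $T>0$, let $w_{>T}$ keep the entries of rank larger than $T$. For $0\le\rho'\le\rho$ we have
\begin{align}
|w|_{\rho'}\le|w|_\rho&\le T^{\rho-\rho'}|w|_{\rho'}&&\text{if $w$ has at most $T$ non-zero entries},\label{n1}\\
|w|_\rho&\le J^\rho\textstyle\sum_{j}|w^j|_\rho&&\text{if $w=w^1+\dots+w^J$ with disjoint supports},\label{n2}\\
|w_{>T}|_{\rho'}&\le T^{-(\rho-\rho')}|w|_\rho .\label{n3}
\end{align}
The first two are standard consequences of H\"older's inequality. The third is Stechkin's inequality. It holds because every entry of rank larger than $T$ is at most $|w|_\rho/T^{1+\rho}$.

In the experiment of Section~\ref{sec:decoding}, let $w=(w_x)_{x\in V}$ be the posterior distribution of $x$. Define
\[
\Gamma(\rho,s)=\E|w|_\rho,\qquad H(s)=\E\sum_xw_x\log(1/w_x),\qquad R(s)=R_0(s).
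\]
The expectations include the randomness of $V$. We use the following facts.
\begin{itemize}
\item $\Gamma\ge1$, and $\Gamma$ is non-decreasing in $\rho$.
\item $\Gamma$, $H$ and $R$ are non-increasing in $s$. Indeed they are expectations of concave functions of $w$, and a lower signal level can be simulated from a higher one.
\item For the product of $b$ independent copies of $V$, the functions $\log\Gamma$ and $H$ are multiplied by $b$.
\item By Jensen's inequality $\rho\sum_xw_x\log(1/w_x)\le\log|w|_\rho$, so that
\begin{equation}\label{entropy}
\rho H(s)\le\Gamma(\rho,s)-1 .
\end{equation}
\item For a square integrable random vector $U$, the derivative in $s$ of the mutual information between $U$ and $\sqrt s\,U+Z$ is half the minimum mean squared error for $U$ \cite{GSV}. Applied to $U=(g_ix_i)_i$ given $(V,g)$, this yields
\begin{equation}\label{immse}
R(s)/8\le-H'(s)\le2R(s).
\end{equation}
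\end{itemize}

Let $V_k$ be the subspace of $V$ on which $k$ independent random checks vanish. Flipping $x_i$ amounts to the reflection $Y_i\mapsto\sqrt s\,g_i-Y_i$, so all cosets of $V_k$ give equivalent experiments. Decoding $V$ with the values of $k$ checks is therefore the same problem as decoding $V_k$. We write $\Gamma_k$, $H_k$ and $R_k$ for the functionals of $V_k$, in agreement with Section~\ref{sec:decoding}.

\subsection{Lemmas}

Part (a) of the first lemma is Gallager's random coding bound. Part (b) is a converse that involves only the words of large rank. In both lemmas $w$ is the posterior for $V$ at level $s$.

\begin{lemma}\label{checks}
Let $0<\rho\le1$ and $Q=2^k$.
\begin{itemize}
\item[(a)] $\Gamma_k(\rho,s)-1\le Q^{-\rho}\,\Gamma(\rho,s)$.
\item[(b)] If $T\ge2^{1/\rho}Q$, then $\Gamma_k(\rho,s)-1\ge T^{-\rho}\,\E|w_{>T}|_\rho$.
\item[(c)] $H_k(s)\ge\E|w_{>Q}|_0$.
\end{itemize}
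\end{lemma}

\begin{proof}
Let $B$ range over the cosets of $V_k$ in $V$. There are at most $Q$ of them. By homogeneity, $\Gamma_k(\rho,s)=\E\sum_B|w\1_B|_\rho$. Set $\alpha=1/(1+\rho)$.

(a) Let $B(x)$ be the coset of $x$. Then
\[
\sum_B|w\1_B|_\rho=\sum_xw_x^\alpha\Big(\sum_{y\in B(x)}w_y^\alpha\Big)^\rho\le1+\sum_xw_x^\alpha\Big(\sum_{y\in B(x),\,y\ne x}w_y^\alpha\Big)^\rho .
\]
A word $y\ne x$ lies in $B(x)$ with probability $1/Q$, and Jensen's inequality concludes.

(b) The function $v\mapsto|v|_\rho-|v|_0$ is non-negative. It is non-decreasing in each coordinate, since the derivative of $|v|_\rho$ in $v_x$ is $(\sum_yv_y^\alpha/v_x^\alpha)^\rho\ge1$. Assume that $w_{>T}\neq0$. Let $\bar w$ be obtained by capping the entries of $w$ at the entry of rank $\lfloor T\rfloor+1$. More than $T$ entries of $\bar w$ are equal to its maximum. So $\bar w_x^\alpha\le T^{-1}\sum_y\bar w_y^\alpha$ for all $x$, which gives $|\bar w|_0\le T^{-\rho}|\bar w|_\rho$. By \eqref{n2},
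\[
\sum_B|w\1_B|_\rho-1\ge\sum_B|\bar w\1_B|_\rho-|\bar w|_0\ge(Q^{-\rho}-T^{-\rho})|\bar w|_\rho\ge T^{-\rho}|w_{>T}|_\rho .
\]

(c) The entropy of a distribution is at least one minus its largest atom. Hence $H_k(s)\ge\E[1-\sum_B\max_{x\in B}w_x]\ge\E|w_{>Q}|_0$.
\end{proof}

The second lemma finds a rank at which these bounds nearly meet, at the cost of lowering $\rho$.

\begin{lemma}\label{window}
Let $0<\kappa\le\rho\le1$ and $\tau,A>0$. Write $\Gamma=\Gamma(\rho,s)$ and $J=\lceil\kappa A/\tau\rceil$. Assume that $\Gamma\ge9$ and $\Gamma(\rho+\tau,s)\le e^A$. Then there is a real number $T$ such that
\[
\Gamma/9\le T^\rho\le e^{\rho A/\tau}\qquad\text{and}\qquad\E|w_{>T}|_{\rho-\kappa}\ge\frac{T^{-\kappa}\,\Gamma}{25J^2}.
\]
\end{lemma}

\begin{proof}
Set $T_0=(\Gamma/9)^{1/\rho}\ge1$ and $T_1=e^{A/\tau}$. Split $w$ into the entries of rank at most $T_0$, those of rank in $(T_0,T_1]$, and the rest. By \eqref{n1} with $\rho'=0$, the first part has $|\cdot|_\rho\le\Gamma/9$. By \eqref{n3}, the last part has $\E|\cdot|_\rho\le T_1^{-\tau}e^A=1\le\Gamma/9$. By \eqref{n2} with three parts, the middle one has $\E|\cdot|_\rho\ge\Gamma/9$.

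The interval $(T_0,T_1]$ is covered by at most $J$ consecutive intervals $(T,Te^{1/\kappa}]$ with $T_0\le T<T_1$. By \eqref{n2} again, the entries $w'$ with rank in one of them satisfy $\E|w'|_\rho\ge\Gamma/(9J^2)$. Finally, \eqref{n1} gives $|w'|_\rho\le eT^\kappa|w_{>T}|_{\rho-\kappa}$, and $9e<25$.
\end{proof}

\subsection{The recursion}

Fix $\eta\in(0,1/2]$ and set $K=1000$. For $0<\rho\le1$, call a code \emph{$(\rho,\delta)$-steep} if there is an interval $[s,s+\delta]\subset[1,65]$ such that
\begin{equation}\label{steep}
\log\Gamma\big(\rho+\eta\rho/K,\,s\big)\le K,\qquad\log\Gamma(\rho,s)-\log\Gamma(\rho,s+\delta)\ge K/16 .
\end{equation}

For the code $\F_2$ we have $\Gamma(1,s)=1+\E e^{-sg_1^2/8}$ and $\Gamma(2,s)\le4$. Moreover
\[
\log\Gamma(1,1)-\log\Gamma(1,65)\ge\log\frac{1+e^{-1/2}}{1+e^{-2}}>\frac18 .
\]
So the code $\F_2^{500}$ is $(1,64)$-steep.

\begin{lemma}\label{step}
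If there is a $(\rho,\delta)$-steep code of length $N$, then there is an $(r,\delta/2)$-steep code of length at most $e^{L/\eta}N$, for some $r\in[(1-\eta)\rho,\rho]$.
\end{lemma}

\begin{proof}
\textbf{Adding checks.} Let $\rho'=(1-\eta)\rho$ and $\tau=\eta\rho/K$. By \eqref{steep}, $\Gamma(\rho,s)\ge e^{K/16}\ge36$. Apply Lemma~\ref{window} with $\kappa=\eta\rho$ and $A=K$, so that $J=K^2$. Set
\[
\lambda=T^{-\rho}\,\Gamma(\rho,s)\in[e^{-K^2/\eta},9].
\]
We have $T^\rho\ge4$ and $\rho'\ge\rho/2$, so $T\ge2^{1/\rho'}$. Let $Q=2^k$ be the largest power of two not exceeding $2^{-1/\rho'}T$. Then $Q^{-\rho}\le8T^{-\rho}$. Lemma~\ref{checks} gives
\begin{gather*}
\frac{\lambda}{25K^4}\le\Gamma_k(\rho',s)-1\le\Gamma_k(\rho,s)-1\le8\lambda\le72,\\
\Gamma_k(\rho,s+\delta)-1\le8\lambda e^{-K/16}.
\end{gather*}
Write $\Lambda=\log\Gamma_k$. Since $u/73\le\log(1+u)\le u$ on $[0,72]$,
\begin{equation}\label{three}
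\frac{\lambda}{1825K^4}\le\Lambda(\rho',s)\le\Lambda(\rho,s)\le\min(8\lambda,5),\qquad\Lambda(\rho,s+\delta)\le8\lambda e^{-K/16}.
\end{equation}

\textbf{Choosing the exponent.} By \eqref{three},
\[
\Lambda(\rho,s)/\Lambda(\rho',s)\le14600K^4\le e^{K/16}/2\le2^K .
\]
The interval $[\rho',\rho]$ consists of $K$ intervals of length $\tau$. So one of them, say $[r,r+\tau]$, satisfies $\Lambda(r+\tau,s)\le2\Lambda(r,s)$. Monotonicity and \eqref{three} also give $\Lambda(r,s+\delta)\le\Lambda(r,s)/2$.

\textbf{Taking a product.} Let $b=\lfloor K/(2\Lambda(r,s))\rfloor$. By \eqref{three}, $b\le e^{L/\eta}$ and $K/4\le b\Lambda(r,s)\le K/2$. For the product of $b$ independent copies of $V_k$, the function $\log\Gamma$ equals $b\Lambda$, and
\[
b\Lambda(r+\tau,s)\le K,\qquad b\Lambda(r,s)-b\Lambda(r,s+\delta)\ge K/8 .
\]
On one half of $[s,s+\delta]$, the function $b\Lambda(r,\cdot)$ drops by at least $K/16$. The first condition in \eqref{steep} holds at the left end of this half, because $\Lambda$ is non-increasing in $s$ and $\eta r/K\le\tau$.
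\end{proof}

\subsection{Proof of Proposition \ref{key}}

Apply Lemma~\ref{step} $t$ times. We obtain an $(r,\delta)$-steep code of length at most $e^{Lt/\eta}$, with $\delta=2^{6-t}$ and $r\ge(1-\eta)^t\ge2^{-t}$. Let $[s,s+\delta]$ be its interval.

\medskip\noindent\textbf{From $\Gamma$ to the entropy.}
Take the product of $t$ independent copies. It satisfies
\[
\log\Gamma(r+\eta r/K,s)\le tK,\qquad\Gamma(r,s+\delta)\le e^{-tK/16}\,\Gamma(r,s).
\]
Apply Lemma~\ref{window} at the exponent $r$, with $\kappa=r$, $\tau=\eta r/K$ and $A=tK$. Since $\eta\ge t^{-2}$, we have $J\le K^2t^3$. Set $\lambda=T^{-r}\Gamma(r,s)\in[e^{-tK^2/\eta},9]$, and choose $Q=2^k\in(T/2,T]$. With $\Delta=1/(50K^4t^6)$, Lemma~\ref{checks} and \eqref{entropy} give
\[
\Gamma_k(r,s)\le1+2\lambda,\qquad H_k(s)\ge2\Delta\lambda,\qquad H_k(s+\delta)\le2^{t+1}e^{-tK/16}\lambda\le\Delta\lambda .
\]
The final code is the product of $\lceil1/\lambda\rceil$ independent copies of $V_k$. Its length is $N\le e^{Lt/\eta}$. From now on the functionals refer to this code. Since $1\le\lambda\lceil1/\lambda\rceil\le10$,
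\begin{equation}\label{final}
\Gamma(r,s)\le e^{20},\qquad H(s)-H(s+\delta)\ge\Delta .
\end{equation}

\medskip\noindent\textbf{Lower bound on $R_0$.}
By \eqref{immse} and \eqref{final}, $\int_0^\delta R_0(s+v)\,dv\ge\Delta/2$. Since $R_0\le N$, the values $v\le v_0=\Delta/(4N)$ contribute at most $\Delta/4$. Also $\int_{v_0}^\delta dv/v\le Lt^3$. Hence some $v\in[v_0,\delta]$ satisfies
\begin{equation}\label{rzero}
vR_0(s+v)\ge\frac{1}{Lt^9}.
\end{equation}
As $v\le2^{6-t}$, this is the first claim, at the level $s+v$.

\medskip\noindent\textbf{Upper bound on $R_j$.}
We use in turn the monotonicity of $R_j$, then \eqref{immse}, \eqref{entropy}, Lemma~\ref{checks}(a) and \eqref{final}:
\[
vR_j(s+v)\le\int_0^vR_j(s+u)\,du\le8H_j(s)\le\frac{8e^{20}}{r}\,2^{-jr}\le\frac{8e^{20}}{\rho}\,2^{-j\rho}.
\]
Dividing by \eqref{rzero} gives the second claim.\qed

\begin{thebibliography}{99}

\bibitem{Arikan} E. Ar{\i}kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inform. Theory} 42, 1996.

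\bibitem{Axelrod} B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

\bibitem{BGH} Y. Baraud, C. Giraud and S. Huet. Estimator selection in the Gaussian setting. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50, 2014.

\bibitem{Bellec} P. C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 2018.

\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{DS} A. S. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40, 2012.

\bibitem{DSz} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.

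\bibitem{DR} B. Derrida and M. Retaux. The depinning transition in presence of disorder: a toy model. \emph{J. Stat. Phys.} 156, 2014.

\bibitem{Forney} G. D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{Gallager} R. G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 1965.

\bibitem{GHV} C. Giraud, S. Huet and N. Verzelen. Graph selection with GGMselect. arXiv:0907.0619, 2009.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{Leiner} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 2025.

\bibitem{LB} G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 2006.

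\bibitem{Nemirovski} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.

\bibitem{Peng} J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

\bibitem{Tsybakov} A. B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}. Springer, 2003.

\bibitem{Vincent} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.} 23, 2011.

\end{thebibliography}

\end{document}
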